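# Nearly Tight Randomized Evaluation Complexity of Exact Penalty Methods for Nonlinear Least Squares with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of functions and Jacobians are needed to find an approximate stationary point of the $\ell_1$ exact penalty function of a constrained nonlinear least squares problem in $n$ variables. Suppose that the Hessian of the Lagrangian and its second-order part are bounded by $L_1$ and are $L_2$-Lipschitz, and that the initial penalty value is at most $\Delta$. For a gradient tolerance $\tau$ and an activity tolerance $\varepsilon$, let $\mathcal T(n)=\min\{L_1\Delta\tau^{-2},\,n+\sqrt{nL_2}\,\Delta\tau^{-3/2}\}$. The better of a regularized Gauss–Newton method and a structured PSB method uses $O(\mathcal T(n)+\Delta/\varepsilon+1)$ evaluations. Our main result is that every algorithm, even a randomized one, needs $\Omega(\mathcal T(n/\log n))$ evaluations, provided that $n\ge C\log^2(2+\mathcal T(n))$ and $\varepsilon\le\Delta/8$. The hard problems have one linear residual, one nonlinear constraint and exponentially many linear inequalities. The proof stores a table in the unknown Hessian by means of a wiretap code, and lets the linear inequalities decode it.

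**Keywords:** Constrained nonlinear least squares; Exact penalty methods; Structured secant updates; Evaluation complexity; Randomized lower bounds

## 1. Introduction

We are concerned with the constrained nonlinear least squares problem

$$\min\ \phi(x)=\tfrac12\|F(x)\|^2\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\ge0\ \ (i\in\mathcal I),\tag{1}$$

where $F$ and the finitely many $c_i$ are twice continuously differentiable on $\mathbb R^n$. For a fixed $\mu>0$, its exact penalty function is

$$\psi(x)=\mu\phi(x)+\sum_{\mathcal E}|c_i(x)|-\sum_{\mathcal I}\min(0,c_i(x))=\max_{\lambda\in\Lambda}L(x,\lambda),\tag{2}$$

where $L(x,\lambda)=\mu\phi(x)-\sum_i\lambda_ic_i(x)$ and $\Lambda=[-1,1]^{\mathcal E}\times[0,1]^{\mathcal I}$. Let the columns of $G(x)$ be the gradients of the residuals. Then

$$\nabla^2L(x,\lambda)=Q(x)+S(x,\lambda),\qquad Q(x)=\mu G(x)G(x)^T.$$

First derivatives determine $Q$, and a structured secant method estimates $S$.

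Building on [4] and [9], Mahdavi-Amiri and Bidabadi [10] gave conditions for the local two-step superlinear convergence of projected structured BFGS, DFP and PSB methods for (2). They compared these methods with general purpose codes by counting evaluations as the dimension grows. A local rate does not tell us how small this count can be, or how much secant information can reduce it. We answer these questions in the worst case.

We use the two tolerances of [10]. A point $x$ is **$(\varepsilon,\tau)$-stationary** if $\|\nabla L(x,\lambda)\|\le\tau$ for some $\lambda\in\Lambda$ such that $\lambda_i=1$ whenever $c_i(x)<-\varepsilon$, and $\lambda_i$ is at its lower limit whenever $c_i(x)>\varepsilon$.

A point $x$ is an **$(\varepsilon,\tau)$-KKT point** if it violates no constraint by more than $\varepsilon$ and $\|\nabla L(x,\lambda)\|\le\tau$ for some $\lambda$ of any size. Here the inequality multipliers must be nonnegative, and must vanish when $c_i(x)>\varepsilon$.

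**Assumptions.** For given positive numbers $\Delta$, $L_1$, $L_2$, and for all $\lambda\in\Lambda$:

- **(A1)** $\psi(x_0)\le\Delta$.
- **(A2)** $\|\nabla^2L(x,\lambda)\|\le L_1$ and $\|S(x,\lambda)\|\le L_1$ on $\mathbb R^n$.
- **(A3)** $\nabla^2L(\cdot,\lambda)$ and $S(\cdot,\lambda)$ are $L_2$-Lipschitz on $\mathbb R^n$.

Norms are Euclidean or spectral. One *evaluation* returns $F$, $G$, and all $c_i$ and $\nabla c_i$ at one point. An algorithm may choose its points by any measurable rule, using earlier answers and random numbers. The point it returns counts as evaluated. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. Put

$$\mathcal T(n)=\min\left\{\frac{L_1\Delta}{\tau^2},\ n+\frac{\sqrt{nL_2}\,\Delta}{\tau^{3/2}}\right\}.$$

**Theorem 1.** *Let $\varepsilon,\tau>0$.*

*(i) A deterministic algorithm finds an $(\varepsilon,\tau)$-stationary point of every problem satisfying (A1)–(A3) within $C(\mathcal T(n)+\Delta/\varepsilon+1)$ evaluations.*

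*(ii) Let $n\ge C\log^2(2+\mathcal T(n))$ and $\varepsilon\le\Delta/8$. Suppose that a randomized algorithm, on every problem satisfying (A1)–(A3), returns an $(\varepsilon,\tau)$-stationary point or an $(\varepsilon,\tau)$-KKT point with probability at least $1/2$. Then its evaluation budget is at least $c\,\mathcal T(n/\log n)$. This holds already for problems with one linear residual, one nonlinear equality constraint, and exponentially many linear inequalities known in advance.*

When $\Delta/\mathcal T(n)\le\varepsilon\le\Delta/8$, the two bounds differ by a factor $O(\log n)$. The factor is $O(\sqrt{\log n})$ when the additive term $n$ is dominated by the term in $\tau^{-3/2}$. Under the conditions of (ii), once $n/\log n\ge L_1^2/(L_2\tau)$, no secant update, sketch or random probe can improve on the Gauss–Newton order $L_1\Delta/\tau^2$.

The orders in (i) have precedents. Cartis, Gould and Toint [3] obtained the order $\tau^{-2}$ for exact penalty functions, with a different criticality measure. Doikov, Chayti and Jaggi [5] obtained the order $n+\sqrt n\,\tau^{-3/2}$ with lazy Hessians. Doikov and Grapiglia [6] did so from gradients alone, in the presence of a known convex term. Part (i) adapts that idea to nonlinear constraints and secant updates.

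The main contribution is (ii). Without constraints, the factor $\sqrt n$ is not optimal. Adil, Bullins, Sidford and Zhang [1] reduced it to $n^{1/3}$, up to logarithms, and pointed out the lack of dimension-dependent lower bounds. When the dimension is unrestricted, the unconstrained order is $\tau^{-7/4}$ [18, 19], while constraints impose a $\tau^{-2}$ barrier [21]. Unconstrained lower bounds in logarithmic or fixed dimension appear in [16, 20]. None of these results shows that a randomized method must pay the factor $\sqrt n$. Corollary 10 below shows that the bound of [6] is also nearly optimal.

Randomization is the difficulty. Randomized lower bounds such as that of [2] hide directions behind regions on which the function is flat. At the scale of one step, (A3) makes our unknown function nearly quadratic, so that no such regions are available. We hide information instead in a Gaussian-looking matrix, using Wyner's wiretap coding [17] and a uniform form of soft covering in the spirit of [7]. Adaptive products with Gaussian matrices have been analysed before, for example in [13]. The recursion that keeps our dimension small is a binary counter of Klee–Minty type [8].

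In §2 we state the algorithm, and in §3 its update formula. In §4 we prove Theorem 1(i) and a local superlinear rate. In §5 we prove Theorem 1(ii). Conclusions follow in §6.

## 2. Exact Penalty Algorithm

The algorithm keeps a symmetric matrix $A_k(\lambda)$, affine in $\lambda$, which estimates $S(x_k,\lambda)$. It also keeps a positive semidefinite matrix $M_k$, which bounds the error of this estimate. Define

$$L^k(s,\lambda)=L(x_k,\lambda)+\nabla L(x_k,\lambda)^Ts+\tfrac12s^T\big(Q(x_k)+A_k(\lambda)\big)s,$$

$$e_k(s)=\tfrac12\|M_k\|\|s\|^2+\tfrac16nL_2\|s\|^3,\qquad m_k(s)=\max_{\lambda\in\Lambda}L^k(s,\lambda)+2e_k(s).$$

**Algorithm 1: A Structured Exact Penalty Secant Method.**

**Step 0:** Given $x_0$, set $A_0=0$, $M_0=L_1I$ and $k=0$.

**Step 1:** Find $s_k$ with $m_k(s_k)\le m_k(0)$, and a maximizer $\lambda^k\in\Lambda$ of $L^k(s_k,\cdot)$, such that $\nabla_sL^k(s_k,\lambda^k)+2\nabla e_k(s_k)=0$.

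**Step 2:** If $s_k=0$, stop, since $x_k$ is stationary. Otherwise set $x_{k+1}=x_k+s_k$.

**Step 3:** Compute $A_{k+1}$ and $M_{k+1}$ as in §3, increase $k$, and go to Step 1.

The *Gauss–Newton variant* keeps $A_k=0$ and uses $e_k(s)=\frac32L_1\|s\|^2$.

**Remarks:** The function $m_k$ is coercive, and any global minimizer is admissible in Step 1. That step needs no evaluations, but its subproblem may be nonconvex. Unlike the method of [10], Algorithm 1 uses the constants $L_1$ and $L_2$, and stores one matrix for the objective and one for each nonlinear constraint.

## 3. Structured Secant Update Formulas

For $\bar x=x_{k+1}$ and a displacement $d\ne0$, let

$$y(\lambda)=\nabla L(\bar x+d,\lambda)-\nabla L(\bar x,\lambda)-Q(\bar x)d.$$

The structured PSB update along $d$ is

$$\bar A=A+\frac{(y-Ad)d^T+d(y-Ad)^T}{d^Td}-\frac{(y-Ad)^Td}{(d^Td)^2}\,dd^T.\tag{3}$$

It is linear in $(A,y)$, so it preserves affine dependence on $\lambda$. Write $P_d=I-dd^T/d^Td$.

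Step 3 applies (3) twice. It first uses $d=-s_k$. It then uses a leading eigenvector $d'$ of $M'=P_{s_k}M_kP_{s_k}$, scaled so that $\|d'\|=\|s_k\|$. Finally it sets

$$M_{k+1}=P_{d'}M'P_{d'}+3L_2\|s_k\|I.$$

An iteration therefore costs two evaluations. The second update plays the role of Powell's special iterations [11]. Carrying an error matrix goes back to Thomas [14], and greedy update directions were studied in [12].

**Lemma 2.** *Under (A2) and (A3), for all $k$ and all $\lambda\in\Lambda$,*

$$-M_k\preceq A_k(\lambda)-S(x_k,\lambda)\preceq M_k.$$

*Moreover, $\|M_k\|\le3L_2\sum_{j=k-n}^{k-1}\|s_j\|$ for $k\ge n$.*

*Proof.* We have $y=\tilde Sd$, where $\tilde S=\int_0^1\nabla^2L(\bar x+td,\lambda)\,dt-Q(\bar x)$ and $\|\tilde S-S(\bar x,\lambda)\|\le L_2\|d\|/2$. Formula (3) gives $\bar A-\tilde S=P_d(A-\tilde S)P_d$. Hence an update replaces the error $E=A-S(\bar x,\lambda)$ by $P_dEP_d$, plus a matrix of norm at most $L_2\|d\|$. Moving from $x_k$ to $\bar x$ adds an error of norm at most $L_2\|s_k\|$. The first claim follows by induction.

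Let $\sigma_i$ denote the $i$th largest eigenvalue, with $\sigma_{n+1}=0$. We have $\sigma_i(M')\le\sigma_i(M_k)$, and the second projection deletes the largest eigenvalue of $M'$. Thus $\sigma_i(M_{k+1})\le\sigma_{i+1}(M_k)+3L_2\|s_k\|$. Applying this $n$ times proves the second claim. ∎

## 4. Global and Local Convergence

**Theorem 3.** *Under (A1)–(A3), Algorithm 1 reaches an $(\varepsilon,\tau)$-stationary point within $n+205\sqrt{nL_2}\,\Delta\tau^{-3/2}+2\Delta/\varepsilon+1$ iterations. The Gauss–Newton variant does so within $54L_1\Delta\tau^{-2}+2\Delta/\varepsilon+1$ iterations.*

*Proof.* Write $e_k=e_k(s_k)$ and $r_k=\|\nabla L(x_{k+1},\lambda^k)\|$. Lemma 2 and Taylor's theorem give, for all $\lambda\in\Lambda$,

$$|L(x_{k+1},\lambda)-L^k(s_k,\lambda)|\le e_k,\qquad r_k\le3\|M_k\|\|s_k\|+\tfrac32nL_2\|s_k\|^2.\tag{4}$$

Thus $\psi(x_{k+1})\le m_k(s_k)-e_k\le\psi(x_k)-e_k$, and so $\sum_ke_k\le\Delta$.

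Apply (4) at $\lambda=0$ and at a unit coordinate vector. It shows that $c_i(x_{k+1})$ differs from its quadratic model by at most $2e_k$. If $2e_k\le\varepsilon$ and $|c_i(x_{k+1})|>\varepsilon$, the two have the same sign, so $\lambda^k_i$ has the required extreme value. Therefore $x_{k+1}$ is $(\varepsilon,\tau)$-stationary unless $2e_k>\varepsilon$ or $r_k>\tau$. The first case occurs at most $2\Delta/\varepsilon$ times.

Let $\Sigma=(\sum_k\|s_k\|^3)^{1/3}$, so that $\Sigma^3\le6\Delta/(nL_2)$. By Lemma 2, the $\ell_3$ norm of $(\|M_k\|)_{k\ge n}$ is at most $3nL_2\Sigma$. The inequalities of Hölder and Minkowski now give

$$\sum_{k\ge n}r_k^{3/2}\le(10.5\,nL_2\Sigma^2)^{3/2}\le205\sqrt{nL_2}\,\Delta.$$

This bounds the number of indices $k\ge n$ with $r_k>\tau$.

For the Gauss–Newton variant, (A2) gives $\|\nabla^2L(x,\lambda)-Q(x_k)\|\le3L_1$. So the first inequality of (4) holds and $r_k\le9L_1\|s_k\|$. Hence $e_k\ge r_k^2/(54L_1)$, and the same counting applies. ∎

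Choosing the better variant proves Theorem 1(i). The local rate needs neither independent constraint gradients nor a rule for skipping updates.

**Theorem 4.** *Assume (A1)–(A3), and let Algorithm 1 generate an infinite sequence $x_k\to x^*$. Suppose that $d^T\nabla^2L(x^*,\lambda)d>0$ whenever $d\ne0$, $\psi'(x^*;d)\le0$, and $\lambda\in\Lambda$ satisfies $L(x^*,\lambda)=\psi(x^*)$ and $\nabla L(x^*,\lambda)=0$. Then the convergence is one-step Q-superlinear.*

*Proof.* Lemma 2 gives $\|M_k\|\to0$, so $e_k=o(\|s_k\|^2)$ and $r_k=o(\|s_k\|)$. It suffices to show that $t_k=\|x_{k+1}-x^*\|$ is $o(\|s_k\|)$.

If it is not, then along a subsequence we have $\|s_k\|=O(t_k)$, $(x_{k+1}-x^*)/t_k\to d$ and $\lambda^k\to\lambda$. By (4), $L(x_{k+1},\lambda^k)\ge\psi(x_{k+1})-2e_k$, so $\lambda$ is a multiplier as in the hypothesis. Expanding $L(\cdot,\lambda^k)$ about $x_{k+1}$ gives

$$\psi(x^*)\ge L(x^*,\lambda^k)\ge\psi(x_{k+1})+\tfrac12t_k^2\,d^T\nabla^2L(x^*,\lambda)d+o(t_k^2).$$

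Dividing by $t_k$ shows that $\psi'(x^*;d)\le0$. Since $\psi(x_{k+1})\ge\psi(x^*)$, dividing by $t_k^2$ shows that $d^T\nabla^2L(x^*,\lambda)d\le0$. This is a contradiction. ∎

## 5. The Lower Bound

We construct a function $f=f_{\rm pub}+f_{\rm hid}$ whose critical points lie behind a long chain of doors. The part $f_{\rm pub}$ is known to the algorithm and has a bounded Hessian. It will be represented by linear inequalities. The part $f_{\rm hid}$ is unknown and has very small third derivatives.

### 5.1 Hiding a vector in a matrix

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. A *quadric* is a set on which a polynomial of degree at most two is positive. The *discrepancy* of a probability measure $\nu$ is the supremum of $|\nu(E)-\gamma(E)|$ over quadrics $E$.

Quadrics have VC dimension at most $3m^2$. By the uniform law of large numbers [15, Theorem 8.3.23], the empirical measure of $s$ independent samples from $\gamma$ satisfies

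$$\mathbb E\,(\text{discrepancy})\le Cm/\sqrt s.\tag{5}$$

A *Gaussian matrix* will mean an $m\times m$ matrix with independent standard normal entries.

**Lemma 5.** *There is an absolute constant $\eta\in(0,10^{-3})$ with the following property for all large $m$. Let $\nu$ have discrepancy at most $e^{-m/300}$. Let $M=\omega u^T+W/100$, where $u$ is a fixed unit vector and $W$ is a Gaussian matrix independent of $\omega$. A deterministic procedure adaptively requests at most $\eta m$ products $Mv$ or $M^Tv'$. Suppose that the orthogonal projector $\Pi_V$ onto the span of its vectors $v$ always satisfies $\|\Pi_Vu\|^2\le\eta$. Then the laws of its transcript for $\omega\sim\nu$ and for $\omega\sim\gamma$ are within $e^{-cm}$ in total variation.*

*Proof.* Let $V'$ be the span of the vectors $v'$. The procedure reads coordinates of $M$ in an adaptively chosen orthonormal system of matrices. Multiplying the conditional normal densities shows that the likelihood of a transcript, as a function of $\omega$, is proportional to $\exp(b^T\omega-\frac12\omega^TA\omega)$. Here $b$ and $A$ are determined by the transcript, and

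$$A=10^4\big(\Pi_{V'}+\|\Pi_Vu\|^2(I-\Pi_{V'})\big),\qquad\operatorname{tr}A\le\kappa m,\qquad\kappa=2\cdot10^4\eta.$$

Work under $\omega\sim\gamma$. The posterior law of $\omega$ is normal, with some mean $\bar\omega$ and covariance $\Sigma=(I+A)^{-1}$. Let $\varrho$ be its density with respect to $\gamma$. For any prior $\nu'$, the number $\int\varrho\,d\nu'$ is the likelihood ratio of the transcript under $\nu'$ against $\gamma$. In particular it has mean one.

For $\nu'=N(0,2I)$, this ratio equals

$$\det(2I-\Sigma)^{-1/2}\exp\big(\tfrac12\bar\omega^T(2I-\Sigma)^{-1}\bar\omega\big)\ge\exp\big(\tfrac14\|\bar\omega\|^2-\tfrac12\kappa m\big).$$

By Markov's inequality, $\|\bar\omega\|^2\le6\kappa m$ except with probability $e^{-\kappa m}$. Write $\omega=\bar\omega+\Sigma^{1/2}g$ with $g$ standard normal. Then $\|g\|\le2\sqrt m$ except with probability $e^{-m/2}$. Outside these two events,

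$$2\log\varrho(\omega)=\log\det(I+A)+\|\omega\|^2-\|g\|^2\le(7\kappa+4\sqrt{6\kappa})\,m.$$

Choose $\eta$ so that the right side is at most $m/300$, and put $\bar\varrho=e^{m/600}$.

The superlevel sets of $\varrho$ are quadrics. Integrating over the levels up to $\bar\varrho$ gives

$$\int\varrho\,d\nu\ge\int\min(\varrho,\bar\varrho)\,d\gamma-\bar\varrho\,e^{-m/300}\ge1-\mathbb P\big(\varrho(\omega)>\bar\varrho\mid\text{transcript}\big)-e^{-m/600}.$$

The total variation distance is $\mathbb E(1-\int\varrho\,d\nu)_+$, which is at most $e^{-\kappa m}+e^{-m/2}+e^{-m/600}$. ∎

### 5.2 A chain of doors

Fix integers $h\ge1$ and $J$, with either $J=h$ or $J\ge2h$. Put $N=2^h$ and $\rho_j=2^{j/2}$. Take a tree with its root at height $J$ and its leaves at height $0$. A node of height $j$ has one child if $h<j\le2h$. Every other node of positive height has two children, $v'$ and $v''$.

A leaf has one *door*, which is both its entry and its exit. Every other node has an entry door $a$ and an exit door $e$. A node with two children also has a switch door $b$. List the doors recursively in the order

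$$a,\quad\text{doors of the subtree at }v',\quad b,\quad\text{doors of the subtree at }v'',\quad e,$$

omitting $b$ and $v''$ when there is one child. Number them $1,\dots,T$.

The tree has $2^h$ leaves if $J=h$, and $2^{J-h}$ leaves otherwise. The number $T$ is between one and five times the number of leaves, so $J\le2\log_2T$. We assume that $T$ exceeds a large absolute constant.

For each height and each type of door, introduce one block of variables $z\in\mathbb R^p$. All doors of that height and type share this block. We write $\rho$ for the number $\rho_j$ that belongs to the height of a block.

Let $\mathcal L$ be a set of $T^8$ *labels* in the ball of radius $10$ of $\mathbb R^p$, at mutual distance at least $8$. A comparison of volumes shows that $p\le C\log T$ suffices. Fix $u_1\in\mathcal L$, and draw $u_2,\dots,u_T$ independently and uniformly from $\mathcal L$.

Let $\theta$ be a smooth nonincreasing function with $\theta=1$ on $(-\infty,1]$ and $\theta=0$ on $[2,\infty)$. For a door $d$ with block $z$, put

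$$r_d=\|z/\rho-u_d\|,\qquad\pi_d=\rho\,(r_d^2-3600)\,\theta(r_d/30)\le0,$$

and let $\pi_{T+1}=0$. The three *atoms* of door $d$ are

$$\chi_d=\theta(r_d),\qquad O_d=\theta(r_d-1)\,\pi_d,\qquad P_d=\chi_d\,\pi_{d+1}.$$

They depend only on the labels $u_d$ and $u_{d+1}$, and they vanish outside the *cell* $\{r_d\le3\}$. Once door $d$ is reached, $P_d$ pulls the next block towards door $d+1$.

For a leaf with door $d$, put $U_v=P_d$. For a node with one child, put $U_v=P_a+U_{v'}+P_e$. For a node of height $j$ with two children, put

$$U_v=(1-\chi_b)(P_a+U_{v'})+\chi_b(U_{v''}-D_j)+O_b+P_b+P_e.\tag{6}$$

The constants $D_j$ are chosen below.

### 5.3 Coding the lower doors

Atoms of small height have large third derivatives, so they cannot belong to $f_{\rm hid}$. Call a node of height $h$ a *stage*, and call the doors of height at most $h$ *coded*. A coded door $d$ has a position $i(d)\le4N$ in the list of doors of its stage.

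Let $m=\lceil C_0(N+\log T)\rceil$, where $C_0$ is a large absolute constant. A hat denotes division by $\sqrt m$. The *public data* consist of:

- a vector $\alpha_u\in\mathbb R^m$ for each label $u$;
- a codebook $\mathcal C_{i,u}$ of $\lceil e^{m/100}\rceil$ vectors of $\mathbb R^m$ for each position $i$ and each label $u$.

For each coded door $d$, draw $\omega_d$ uniformly from $\mathcal C_{i(d),u_{d+1}}$, where $u_{T+1}=u_1$. These choices are independent given the labels.

For each stage and each block of height at most $h$, consider the doors of that stage which use that block. Apply the Gram–Schmidt process to their vectors $\alpha_{u_d}$, in increasing order of $d$, to obtain orthonormal vectors $\tilde\alpha_d$. In case of linear dependence, continue by any fixed rule that uses only the earlier vectors. With fresh Gaussian matrices $W$ and $W'$, set

$$H=\frac1{\sqrt m}\Big(\sum_d\omega_d\tilde\alpha_d^T+W'\big(I-\sum_d\tilde\alpha_d\tilde\alpha_d^T\big)+\frac W{100}\Big).\tag{7}$$

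We say that $H$ *holds* these doors. A draw of labels, codewords and matrices is *good* if it has the following two properties.

- **(G1)** The labels $u_1,\dots,u_T$ are distinct, and $\|\hat\alpha_{u_d}-\tilde\alpha_d\|\le\sqrt\eta/2$ for all coded $d$.
- **(G2)** Each matrix satisfies $\|H\|\le4$, and $\|H\hat\alpha_{u_d}-\hat\omega_d\|\le1/10$ for the doors that it holds. For every other label $u$, the vector $H\hat\alpha_u$ is at distance at least $1/2$ from $\hat\omega$, for every codeword $\omega$.

**Lemma 6.** *The public data can be chosen so that:*

1. *$\|\hat\alpha_u\|\le2$ for all $u$, and the normalized codewords are at mutual distance at least $1$;*
2. *the uniform measure on each codebook has discrepancy at most $e^{-m/300}$;*
3. *the uniform measure on the vectors $\alpha_u$ has discrepancy at most $CT^{-3}$;*
4. *a draw is good with probability at least $0.9$.*

*Proof.* Sample all public vectors independently from $\gamma$. Since $m\le CT$, (5) and Markov's inequality give items 2 and 3 with probability at least $0.8$.

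For large $C_0$, there are at most $e^{m/50}$ codewords. The chi-square bound $\mathbb P(\chi^2_m\le m/2)\le e^{-0.09m}$, together with the corresponding upper tail bound, gives item 1 with probability close to one.

Now sample a draw as well. Labels coincide with probability at most $T^{-6}$, so condition on distinct labels. Each matrix holds at most $N\le m/C_0$ doors. Thus, for large $C_0$, each of the following statements fails with probability at most $e^{-cm}$:

- the inequality in (G1), for a given door;
- a given $\hat\alpha_u$ whose label is not held by a given $H$ is at distance at least $0.9$ from the span of the $\tilde\alpha_d$ of that matrix;
- $\|W\|\le3\sqrt m$ and $\|Y\|\le3\sqrt m$, where $Y$ is the sum of the first two terms in the parentheses of (7).

For the last statement, note that the doors held by $H$ use different codebooks. Hence $Y$ is a Gaussian matrix in this joint experiment.

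These statements give $\|H\|\le4$ and $\|H\hat\alpha_{u_d}-\hat\omega_d\|\le\frac32\sqrt\eta+0.03(1+\sqrt\eta)\le0.1$.

For a label that is not held by $H$, condition on everything except $W'$. Then $H\hat\alpha_u$ is an isotropic normal vector with variance at least $0.81/m$ per coordinate. It lies within $1/2$ of a given point with probability at most $\mathbb P(\chi_m^2\le m/2)$. This is small enough for a union bound over all codewords.

All the other union bounds involve at most $T^C$ events. So the draw is good with joint probability at least $0.99$. By Markov's inequality, item 4 holds for public data of probability at least $0.9$. ∎

Fix such public data. Give each block $z$ of height at most $h$ two further blocks $w,y\in\mathbb R^m$ of the same height, called its *registers*. Let $\xi$ collect all blocks. Let $X$ be the set on which each block has norm at most $20\rho$. Define

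$$\Phi(\zeta)=\sum_{u\in\mathcal L}\theta(\|\zeta-u\|-2)\,\hat\alpha_u,\qquad\Theta_{i,u}(\zeta)=\sum_{\omega\in\mathcal C_{i,u}}\theta(5\|\zeta-\hat\omega\|).$$

Write an atom of a coded door as $\mathcal A(\xi;u_d,u_{d+1})$, and replace it by

$$\sum_{u,u'\in\mathcal L}\Theta_{i(d),u'}(y/\rho)\,\mathcal A(\xi;u,u'),\tag{8}$$

where $y$ is the register of the block of $d$. The terms of (8) have disjoint supports, and (8) does not depend on the draw. With these atoms, the recursion of §5.2 produces the same public function $U^\sharp$ at every stage.

For a stage $v$, we now redefine

$$U_v=U^\sharp+q_v,\qquad q_v=K\,\theta(\|\xi_{\rm reg}\|/R)\sum\|y-Hw\|^2.$$

The sum runs over the register pairs, with the matrices of stage $v$, and $\xi_{\rm reg}$ collects all registers. The absolute constant $K$ is chosen in Lemma 8. If $J\ge2h$, we take $R=CN$. If $J=h$, we allow any $R\ge CN$. In both cases the cutoff equals one near $X$.

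Continue the recursion above the stages with the original atoms, and put

$$f=\pi_1+U_{\rm root}+K\sum\|w-\rho\,\Phi(z/\rho)\|^2.\tag{9}$$

In each step of the recursion, the coefficients of the children sum to one. Hence $f=f_{\rm pub}+f_{\rm hid}$, where

$$f_{\rm pub}=\pi_1+U^\sharp+K\sum\|w-\rho\,\Phi(z/\rho)\|^2,$$

and $f_{\rm hid}$ is the function $U_{\rm root}$ obtained by putting only $q_v$ at each stage.

It remains to choose the $D_j$. For a good draw, $0\le q_v\le CN$ on $X$. Thus $U_v\le0$ below the stages, and $U_v\le CN$ on $X$ at all heights. Suppose that $U_v\ge-E_{j-1}$ at height $j-1$. Since $\rho_j\ge N$ for $j>2h$, the choice $D_j=E_{j-1}+C\rho_j$ ensures that

$$U_{v''}-D_j\le P_a+U_{v'}\quad\text{on }X.\tag{10}$$

We may then take $E_j=2E_{j-1}+C\rho_j$ for nodes with two children, and $E_j=E_{j-1}+C\rho_j$ otherwise. This gives $E_j\le C2^j$ for $j\le h$, $E_j\le CN$ for $h\le j\le2h$, and $E_j\le C2^{j-h}$ for $j\ge2h$. In particular, $D_j\le C\rho_j^2$, and $|f|\le CT$ on $X$. For $j\le h$, the $D_j$ do not depend on $K$.

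### 5.4 Properties of the construction

**Lemma 7.** *For a good draw, $\|\nabla^2f_{\rm pub}\|\le C$ on $X$. For each register $y$, we have $\|\nabla_yU^\sharp\|\le C_1\rho$, where $C_1$ does not depend on $K$. On the whole space, $\|\nabla^2f_{\rm hid}\|\le C$ and $\|\nabla^3f_{\rm hid}\|\le C/R$, and $\nabla f_{\rm hid}$ has a bound that does not depend on the draw.*

*Proof.* Consider any recursion $U=(1-\chi)U'+\chi U''+Z$ over heights $j\ge j_0$, where $U'$ and $U''$ come from height $j-1$ and vanish for $j=j_0$. Suppose that $0\le\chi\le1$, that $\chi$ and $Z$ involve only blocks of heights $j-1$, $j$ and $j+1$, and that

$$\|\nabla^k\chi\|\le C\rho_j^{-k},\qquad\|\nabla^kZ\|\le C\rho_j^{2-k}\qquad(0\le k\le3).$$

Fix a unit direction. Let $s_j$ be the norm of its part at those three heights, so that $\sum s_j^2\le3$. Let $Y_k(j)$ be the supremum of the absolute $k$th directional derivatives at height $j$. Leibniz's rule gives

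$$Y_k(j)\le Y_k(j-1)+C\sum_{l=1}^k(s_j/\rho_j)^l\,Y_{k-l}(j-1)+C\rho_j^{2-k}s_j^k.$$

Since $\rho_j$ grows geometrically, we obtain in turn

$$Y_0(j)\le C\rho_j^2,\qquad Y_1(j)\le C\sum_{i\le j}\rho_is_i,$$

$$Y_2(j)\le C\sum_{i\le i'}\frac{\rho_i}{\rho_{i'}}s_is_{i'}\le C,\qquad Y_3(j)\le\frac C{\rho_{j_0}}.$$

This applies to $U^\sharp$ with $j_0=0$. The other terms of $f_{\rm pub}$ have bounded Hessians on $X$, because $\Phi$ has bounded derivatives and different register terms involve different blocks.

Next, $\|\nabla^kq_v\|\le CR^{2-k}$, which settles the case $J=h$. Let $J\ge2h$. The atoms at heights $h<j\le2h$ have $k$th derivatives of total size at most $C\sum_j\rho_j^{1-k}\le CN^{2-k}$. So we may merge all heights up to $2h$ into one, and apply the estimates with $j_0=2h$ and $\rho_{j_0}=N$. ∎

Call $\xi\in X$ *$\delta$-critical* if

$$\nabla f(\xi)^T(\xi'-\xi)\ge-\delta\|\xi'-\xi\|$$

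whenever $\xi'$ is obtained from $\xi$ by replacing some blocks with vectors of norm at most $10\rho$.

**Lemma 8.** *There are absolute constants $K$ and $\delta\in(0,1)$ such that, for a good draw, every $\delta$-critical point lies in the cell of door $T$.*

*Proof.* Let $\xi$ be $\delta$-critical. Call the root *active*. The only child of an active node is active. If an active node has two children, then $v'$ is active when $\chi_b=0$, and $v''$ is active when $\chi_b=1$. An active node enters $U_{\rm root}$ with coefficient one, and all other nodes of its height enter with coefficient zero.

*Step 1: an active stage is decoded correctly.* Suppose that a stage $v$ is active, and consider one register pair. Put

$$w^*=\rho\,\Phi(z/\rho),\qquad s=(s_w,s_y)=(w-w^*,\,y-Hw^*).$$

The quadratic terms of $f$ in this pair equal $K(\|s_w\|^2+\|s_y-Hs_w\|^2)$, which is at least $K\|s\|^2/33$. The replacement $(w^*,Hw^*)$ is allowed in the definition of criticality, and it gives

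$$\tfrac2{33}K\|s\|\le\|\nabla_yU^\sharp\|+\delta.\tag{11}$$

By Lemma 7, a large $K$ ensures that $\|s\|\le\rho/20$.

If $z/\rho$ is farther than $3$ from every label, the atoms of all doors on this block vanish near $\xi$, in both the coded and the original form. Otherwise $w^*=\rho\hat\alpha_u$ for the nearby label $u$. By (G2), there are then two cases.

- If $u=u_d$ for a door $d$ held by $H$, then $y/\rho$ is within $3/20$ of $\hat\omega_d$. Near $\xi$, we have $\Theta_{i(d),u_{d+1}}=1$, and all other $\Theta_{i,u'}$ vanish.
- For any other $u$, the point $y/\rho$ is at distance at least $9/20$ from all normalized codewords. All $\Theta_{i,u'}$ vanish near $\xi$.

In every case, (8) equals the original atom near $\xi$. Thus $U^\sharp$ coincides near $\xi$ with the function $U_v$ of §5.2.

In particular $\nabla_yU^\sharp=0$, and (11) improves to $K\|s\|\le17\delta$. For small $\delta$, the last sum in (9) therefore contributes at most $1/2$ to the gradient in any block $z$.

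*Step 2: the doors are passed in order.* On $X$ we have $r_d\le30$. In this range, $\pi_d$, $O_d$ and every nonpositive multiple of $\chi_d$ are nondecreasing functions of $r_d$. For $r_d\ge1$, the radial slope of $\pi_d$ with respect to $z$ is at least $2$. A radial slope of at least $2-\frac12$ contradicts criticality, because we may replace $z$ by $\rho u_d$.

We prove the following claim by induction on the height of $v$:

> If $v$ is active, and its entry door $a$ satisfies $a=1$ or $\chi_{a-1}=1$, then its exit door satisfies $\chi_e=1$.

An active node of height at most $h+1$ determines an active stage, so Step 1 lets us use the original atoms there. Blocks of greater height do not occur in $U^\sharp$ or in the register terms.

As a function of the entry block of $v$, the function $\pi_1+U_{\rm root}$ equals $\pi_a$, plus a nonpositive multiple of $\chi_a$, plus a constant. Hence $r_a<1$ and $\chi_a=1$. This proves the claim for a leaf.

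Suppose that $v$ has two children. By (6) and (10), the radial slope in the switch block is at least

$$(\text{slope of }O_b)+(1-\chi_b)\,\chi_{b-1}\,(\text{slope of }\pi_b).$$

If $1\le r_b\le2$, the first term is at least $2$. If $r_b>2$, then $v'$ is active. The induction hypothesis then gives $\chi_{b-1}=1$, so the second term is at least $2$. Therefore $r_b<1$, so $\chi_b=1$ and $v''$ is active.

With one child or two, the induction hypothesis now applies to the last child, and gives $\chi_{e-1}=1$. As a function of the exit block, $U_{\rm root}$ equals $\pi_e$, plus a nonpositive multiple of $\chi_e$, plus a constant. Hence $\chi_e=1$.

The claim for the root gives $\chi_T=1$. ∎

**Lemma 9.** *Let a deterministic algorithm know the public data and evaluate $f_{\rm hid}$ and $\nabla f_{\rm hid}$ at $T-1$ adaptively chosen points. With probability at least $0.8$ over the draw, none of these points lies in the cell of door $T$.*

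*Proof.* Consider the *truncated run*. In it, the $k$th query is answered after the atoms of all uncoded doors $d>k$ have been set to zero. For each matrix that is still present, the answer needs only the two products $Hw$ and $H^T(y-Hw)$.

Let $H$ hold door $d$, and let $v$ be its stage. The term $q_v$ is absent until $k$ reaches the last uncoded switch door before $v$, if there is one. At most $J$ entry doors separate that door, or the start of the list, from the doors of $v$. Hence at most $J+4N$ of the queries with index below $d$ use $H$. For large $C_0$, we have $2(J+4N)\le\eta m/16$.

Call query $k$ *premature* if, for some $d>k$, one of the following holds:

(a) the query lies in the cell of door $d$;

(b) door $d$ is coded, and $\|\Pi_V\hat\alpha_{u_d}\|>\sqrt\eta/2$. Here $V$ is spanned by the vectors $w$ that queries $1,\dots,k$ submit to the matrix holding $d$.

If no query is premature, then the truncated run is the true run, and it avoids the cell of door $T$. Let $\mathcal B_k$ be the event that (G1) holds and that query $k$ is the first premature query. Let $\mathbb P_k$ be the law obtained by replacing $\omega_d$, for all coded $d\ge k$, with independent standard normal vectors.

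We first compare $\mathbb P(\mathcal B_k)$ with $\mathbb P_k(\mathcal B_k)$. Fix labels satisfying (G1), and replace the codewords one at a time. When replacing $\omega_d$, condition on everything except $\omega_d$ and the matrix $W$ in the corresponding formula (7). Products with $H$ are then equivalent to products with $\omega_d\tilde\alpha_d^T+W/100$.

Stop the run before answering a premature query, and in any case before answering query $k$. The stopped transcript determines whether $\mathcal B_k$ occurs. Since $d\ge k$, condition (b) fails for $d$ at every answered query. With (G1), this gives $\|\Pi_V\tilde\alpha_d\|\le\sqrt\eta$ throughout. Lemma 5 applies to each replacement, and so

$$\mathbb P(\mathcal B_k)\le\mathbb P_k(\mathcal B_k)+Te^{-cm}.$$

Under $\mathbb P_k$, the terms with $d\ge k$ in (7) combine with the term in $W'$. Given all the labels, their sum is distributed as a Gaussian matrix times $I-\sum_{d<k}\tilde\alpha_d\tilde\alpha_d^T$. Since Gram–Schmidt was applied in increasing order, the conditional law of all the matrices depends only on $u_1,\dots,u_k$. The uncoded atoms used in the first $k-1$ answers also involve only these labels. So the first $k$ queries are independent of each $u_d$ with $d>k$.

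For such a door $d$, event (a) has probability at most $T^{-8}$. In event (b), $\dim V\le\eta m/16$. Thus the quadric $\{\alpha:\|\Pi_V\alpha\|^2>\eta m/4\}$ has Gaussian measure at most $e^{-cm}$. By Lemma 6, event (b) has probability at most $e^{-cm}+CT^{-3}$.

Summing over $d$ and $k$, the probability of a premature query is at most $0.1+CT^2(e^{-cm}+T^{-3})$. This is at most $0.2$ for large $C_0$ and $T$. ∎

### 5.5 Proof of Theorem 1(ii)

*The least squares problem.* By Lemma 7, there is an absolute constant $K'$ such that $g=f_{\rm pub}+\frac12K'\|\xi\|^2$ is $1$-strongly convex on $X$. Put

$$\tilde f=f_{\rm hid}-\tfrac12K'\|\xi\|^2\,\theta(\|\xi\|/R'),$$

where $R'\ge R$ exceeds the radius of $X$. Then $f=g+\tilde f$ near $X$. For good draws, $\tilde f$ satisfies the bounds that Lemma 7 gives for $f_{\rm hid}$.

Let $\ell_i$, $i\ge2$, be the tangent planes of $g$ at the points $\xi_i$ of a fine finite net of $X$. For each block $\zeta$, let $\nu$ run over a $\frac12$-net of its unit sphere. Take any $B\ge CT$, so that $|f|\le B$ on $X$. With two more variables $t$ and $t'$, and large parameters $\Gamma$ and $\beta$, consider the residual $F=t/\sqrt\mu$ and the constraints

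$$c_1=4\sqrt B\,t-\Gamma t'-\tilde f(\xi)-3B=0,$$

$$\beta\,(\Gamma t'-\ell_i(\xi))\ge0,\qquad\beta\,(11\rho-\nu^T\zeta)\ge0.$$

The starting point is $\xi=0$, $t=0$, $t'=g(0)/\Gamma$. For a good draw, (A1)–(A3) hold with the constants $4B$, $C$ and $C/R$. One evaluation of this problem can be simulated by one evaluation of $f_{\rm hid}$ and its gradient.

Let $\tau_0=\delta/64$ and $\varepsilon_0\le B/2$. We claim that $\xi$ is $\delta$-critical at every $(\varepsilon_0,\tau_0)$-stationary or KKT point. At such a point,

$$|t-4\sqrt B\lambda_1|\le\tau_0,\qquad\Big|\lambda_1-\sum_{i\ge2}\beta\lambda_i\Big|\le\frac{\tau_0}\Gamma,\tag{12}$$

$$\Big\|\lambda_1\nabla\tilde f(\xi)+\sum_{i\ge2}\beta\lambda_i\nabla g(\xi_i)+\sum_\nu\beta\lambda_\nu\nu\Big\|\le\tau_0.\tag{13}$$

For large $\beta$, a positive $\lambda_\nu$ implies that $\nu^T\zeta\ge10\rho$.

We first show that $\xi\in X$, and that no tangent constraint is violated by more than $\varepsilon_0$. For a KKT point, this follows from approximate feasibility. For a stationary point, (12) gives $\sum_{i\ge2}\beta\lambda_i\le2$. So no such $\lambda_i$ equals one, which proves the assertion about the tangent constraints.

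If a block of a stationary point had $\|\zeta\|>20\rho$, then a constraint with $\nu^T\zeta\ge\frac78\|\zeta\|$ would have $\lambda_\nu=1$. The last sum in (13) would have a component of at least $7\beta/8$ along $\zeta$. This is impossible for large $\beta$, since the other terms are bounded independently of $\beta$.

Next, $\lambda_1\ge1/32$. This is clear if $c_1<-\varepsilon_0$, since then $\lambda_1=1$. Otherwise, for a fine net and large $\beta$,

$$4\sqrt B\,t\ge f(\xi)+3B-\varepsilon_0-1\ge B,$$

and the first inequality of (12) applies.

Finally, $\lambda_i>0$ implies that $\ell_i(\xi)\ge\max_j\ell_j(\xi)-2\varepsilon_0/\beta$. By strong convexity, $\xi_i$ is then as close to $\xi$ as we wish, if the net is fine and $\beta$ is large. Divide (13) by $\lambda_1$, and use (12) with large $\Gamma$. We obtain

$$\Big\|\nabla f(\xi)+\sum_\nu(\beta\lambda_\nu/\lambda_1)\,\nu\Big\|\le64\tau_0=\delta.$$

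If $\lambda_\nu>0$ and $\|\zeta'\|\le10\rho$, then $\nu^T(\zeta'-\zeta)\le0$. This proves the claim. All the choices above are uniform over good draws, so the linear inequalities are public.

Suppose that a randomized algorithm succeeds with probability at least $1/2$ on every good draw, using at most $T-1$ evaluations. By Lemmas 6 and 8, it reaches the cell of door $T$ with probability at least $0.45$. Fixing its random numbers contradicts Lemma 9. Hence it needs at least $T$ evaluations.

*Scaling.* For $\sigma>0$, put $r=\tau/(\sigma\tau_0)$. Replace $F(x)$ by $\sqrt\sigma\,rF(x/r)$, and each $c_i(x)$ by $\sigma r^2c_i(x/r)$. The gradient tolerance becomes $\tau$. Assumptions (A1)–(A3) hold provided that

$$\sigma\le cL_1,\qquad\sigma^2\le cRL_2\tau,\qquad B:=\frac{\tau_0^2\sigma\Delta}{4\tau^2}\ge CT.\tag{14}$$

The condition $\varepsilon\le\Delta/8$ becomes $\varepsilon_0\le B/2$.

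The number of variables is at most $C(hm+Jp)\le C(N\log N+\log^2T)$. Let $\bar n=n/\log n$, and let $N_0$ be the largest power of two not exceeding $c\bar n$. Both choices below have $N\le N_0$ and $T\le C\mathcal T(n)$. By the hypothesis on $n$, they use at most $n$ variables, and we add dummy variables if necessary.

First try $\sigma=c\min\{L_1,\sqrt{N_0L_2\tau}\}$. If $B\ge CN_0$, take $N=N_0$ and the largest $J\ge2h$ allowed by (14). Then

$$T\ge c\,(N_0+\sigma\Delta/\tau^2)\ge c\,\mathcal T(\bar n).$$

If $B<CN_0$, then $\mathcal T(\bar n)\le C\bar n$. In this case take $\sigma=cL_1$ and $J=h$. Choose $R$ large enough for (14), and let $N\le N_0$ be the largest power of two allowed by (14). Then

$$T\ge c\min\{\bar n,\,L_1\Delta/\tau^2\}\ge c\,\mathcal T(\bar n).$$

If these choices do not give a value of $T$ above the absolute constant of §5.2, then $\mathcal T(\bar n)\le C$. The bound is then trivial, since one evaluation is always needed. ∎

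**Corollary 10.** *Let $n\ge C\log^2(2+\mathcal T(n))$. Consider minimizing $f_0+g_0$ on $\mathbb R^n$, where $g_0$ is a known closed convex function, $\nabla^2f_0$ is bounded by $L_1$ and is $L_2$-Lipschitz, and the initial optimality gap is at most $\Delta$. Suppose that a randomized algorithm finds a point with $\operatorname{dist}(0,\nabla f_0+\partial g_0)\le\tau$, with probability at least $1/2$, on every such problem. Then it needs at least $c\,\mathcal T(n/\log n)$ evaluations of $f_0$ and $\nabla f_0$.*

*Proof.* Take $f_0=\tilde f$, and let $g_0$ be $g$ plus the indicator function of $X$. The gap is at most $2B$, and a point with $\operatorname{dist}(0,\nabla f_0+\partial g_0)\le\tau_0$ is $\delta$-critical. Apply Lemmas 8 and 9, and scale as above. ∎

## 6. Conclusions

Under (A1)–(A3), for $n\ge C\log^2(2+\mathcal T(n))$ and $\Delta/\mathcal T(n)\le\varepsilon\le\Delta/8$, the worst-case cost of finding an approximate stationary point of the exact penalty function lies between $c\,\mathcal T(n/\log n)$ and $C\,\mathcal T(n)$ evaluations. This holds with or without randomization. Structured secant information lowers the cost when $n$ is well below both $L_1^2/(L_2\tau)$ and $L_1\Delta/\tau^2$. When $n/\log n$ exceeds either number, regularized Gauss–Newton steps are already optimal in order.

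Three questions are not settled here. The first is whether the logarithm can be removed. The second is whether the randomized lower bound persists with only polynomially many constraints. The third is whether a method that stores a single projected matrix, as in [10], can attain the upper bound.
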